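\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title{Identification in finite time of a space varying scalar relaxation kernel of a viscoelastic body with arbitrary known anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

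\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:} We study a scalar equation of Maxwell--Boltzmann type in a smooth bounded domain of $\R^n$, $n\ge3$, with relaxation tensor $N(x,t)A(x)$. The smooth positive definite matrix $A$ is known and arbitrary. The scalar kernel $N$ is smooth in $x$ and of class $C^2$ in $t$. It is unknown, including the value $N(x,0)>0$ which sets the wave speed. When the zero order coefficient is known, we prove that the map from boundary deformation to boundary traction on $(0,T)$ determines $N(x,t)$ for $t\le T-T_0$, provided $T>T_0$. The delay $T_0$ is independent of $T$; we do not claim that it is optimal. We assume nothing on the rays, and no analyticity or monotonicity in time. Any open part of a connected boundary suffices if the material is known near the boundary. An explicit example shows that matrix valued kernels cannot be identified, even if they are completely monotone and the measurements last forever.

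\section{Introduction}

The stress in a viscoelastic body depends on the whole history of the strain, and in a heterogeneous body this history fades differently at different points. A scalar model for such a body $\Omega\subset\R^n$ is
\begin{equation}\label{eq:model}
w_t=\int_0^t\Big[\dv\big(N(x,t-r)A(x)\nabla w(x,r)\big)+N(x,t-r)q(x)w(x,r)\Big]\dd r .
\end{equation}
Here $N$ is the \emph{relaxation kernel} and the matrix $A$ describes the anisotropy. The body starts from rest and is deformed on a nonempty open part $\Gamma$ of its boundary:
\begin{equation}\label{eq:data}
w(x,0)=0,\qquad w|_{\partial\Omega}=f\in C_c^\infty(\Gamma\times(0,T)).
\end{equation}
We measure the traction on $\Gamma$. This defines the \emph{response operator}
\[
(R_Tf)(x,t)=\int_0^tN(x,t-r)\,\partial_Aw(x,r)\dd r,\qquad (x,t)\in\Gamma\times(0,T),
\]
where $\partial_A=\nu\cdot A\nabla$ and $\nu$ is the exterior normal.

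For $n=1$, $A=1$ and a known kernel $N=N(t)$, Pandolfi~\cite{Pandolfi} recovers $q$ from $R_T$. He extends to systems with memory the equation of Blagoveshchenski\u\i, on which Belishev's method~\cite{Belishev,BK} rests, and he remarks that this equation holds in every dimension. Its derivation takes the kernel outside an integral over the body, so it fails when $N$ depends on $x$. For elastic bodies Belishev's method needs only a finite time and no assumption on the rays. We prove that a heterogeneous memory can be identified under the same two conditions. The standing assumptions are listed in Sect.~\ref{sec:assumptions}.

\begin{Theorem}\label{thm:main}
Let $n\ge3$. Consider two bodies $(N_1,q_1)$ and $(N_2,q_2)$ with the same $\Omega$ and $A$. Assume one of the following:
\begin{itemize}
\item[(a)] $\Gamma=\partial\Omega$;
\item[(b)] $\partial\Omega$ is connected, and $N_1=N_2$, $q_1=q_2$ for $x$ in a neighborhood $\Omega'$ of $\partial\Omega$.
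\end{itemize}
There is a number $T_0$ such that, if $T>T_0$ and the two response operators $R_T$ coincide, then $N_1(\cdot,0)=N_2(\cdot,0)$ and
\[
q_1=q_2\quad\Longleftrightarrow\quad N_1=N_2\ \text{ on }\ \Omega\times[0,T-T_0].
\]
In case (a), $T_0$ depends only on $\Omega$, $A$ and a bound for $\|\log N_j(\cdot,0)\|_{C^2}$. In case (b) it depends also on $\Gamma$, $\Omega'$ and the restrictions of $N_1(\cdot,0)$, $\partial_tN_1(\cdot,0)$ to $\Omega'$.
\end{Theorem}

So, when $q$ is known (for instance $q=0$), the data identify both the wave speed and the memory. The second result shows that the kernel cannot be allowed to be a matrix.

\begin{Theorem}\label{thm:example}
There is a smooth symmetric matrix kernel $\mathbf N(x,t)$, completely monotone in $t$, with the following properties. It satisfies $\mathbf N(x,0)=I$ and is not of the form $N(x,t)A(x)$. Used in place of $NA$ in~\eqref{eq:model}, with $q=0$ and $\Gamma=\partial\Omega$, it gives for every $T$ the response operator of a homogeneous isotropic body.
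\end{Theorem}

\begin{Remark}{\rm
\begin{itemize}
\item Theorem~\ref{thm:main} allows caustics, trapped rays and a nonconvex boundary.
\item Some delay has to be expected, since signals must reach a point and return. Our $T_0$ may be much larger than this travel time.
\item We prove uniqueness and give no algorithm. We do not identify $A$. We identify $N$ and $q$ together only for product kernels, see Corollary~\ref{cor:product}.
\end{itemize}}
\end{Remark}

The closest earlier results are of two kinds. The first kind uses high frequency waves in isotropic media. Romanov~\cite{Romanov} assumes that the travel time metric is simple, and Covi, de Hoop and Salo~\cite{CHS} assume, for $n\ge3$, a strictly convex foliation. They obtain the speed and the time derivatives of the kernel at $t=0$. These derivatives determine a kernel which is analytic in time, but not a general one. See~\cite{GS} for singular kernels.

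The second kind applies the Laplace transform to data given for all $t>0$, and then uses uniqueness for an elliptic problem; see for example~\cite{BDU,Janno}. The recent solution of the smooth anisotropic Calder\'on problem~\cite{OpenAI,CFKU} makes this approach available for every $A$. It does not apply when $T$ is finite, because the elliptic data are then unknown at every frequency $\lambda$. They are known only up to an error of order $e^{-T\re\lambda}$, as in Simon's local Borg--Marchenko theorem~\cite{Simon}. For earlier work on a finite time interval, with constant speed, see~\cite{Dyatlov}.

Our proof uses functions $U(x,y,\lambda)$ which solve the transformed equation of the first body in $x$ and that of the second body in $y$. For a large parameter $\tau$ we construct such functions with approximately prescribed values at $x=y$. They have size $e^{C\tau}$ and are holomorphic in $\lambda$ up to $|\lambda|=c\tau$. Both bounds are linear in $\tau$, and this is what makes a finite time sufficient. Separate solutions in two points, and the convexity of the distance of a negatively curved conformal metric, are used at a fixed frequency in~\cite{OpenAI,CFKU}. The duality argument follows H\"ormander~\cite{Hormander}, and the final use of a Gaussian factor is inspired by Tataru~\cite{Tataru}. The new ingredient is the weighted inequality of Theorem~\ref{thm:ineq}.

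The plan is as follows. Sect.~\ref{sec:prel} reduces the problem to a family of elliptic equations. The inequality is proved in Sect.~\ref{sec:ineq}, and Theorems~\ref{thm:main} and~\ref{thm:example} in Sect.~\ref{sec:ident}. The Appendix contains the proofs of the lemmas of Sect.~\ref{sec:prel}.

\subsection{Assumptions and notation}\label{sec:assumptions}

We always assume:
\begin{itemize}
\item $\Omega\subset\R^n$, $n\ge3$, is a bounded domain with smooth boundary;
\item $A$ and $q$ are real and smooth on $\overline\Omega$, and $A$ is symmetric and positive definite;
\item $N\in C^2([0,T];C^\infty(\overline\Omega))$ is real and $N(x,0)>0$ on $\overline\Omega$.
\end{itemize}
We fix an open ball $\cB\supset\overline\Omega$ centered at $0$. We extend $A$, $q$, $N$ to $x\in\R^n$ with the same properties, using a bounded extension operator for $\log N(\cdot,0)$. Then we extend $N$ to a $C^2$ function with bounded support in $t\ge0$, by a linear operator which acts only on $t$.

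\paragraph{Notations}
The Laplace transform is denoted by a hat, its variable is $\lambda$, and $\sigma=\re\lambda$. Let $\Phi$ be holomorphic with values in a Banach space. We write
\[
\Phi\in\cO(t)\quad\text{if}\quad\|\Phi(\lambda)\|\le C|\lambda|^ke^{-t\sigma}
\]
in some right half plane, for some $C$ and $k$. If $\Phi\in\cO(0)$, then $\lambda^{-k-2}\Phi$ is the transform of a continuous function. By the Paley--Wiener theorem, $\Phi\in\cO(t)$ exactly when this function vanishes on $[0,t]$. Hence, \emph{for $\Phi\in\cO(0)$:}
\begin{itemize}
\item the set of the $t$ such that $\Phi\in\cO(t)$ is closed;
\item the property $\Phi\in\cO(t)$ can be checked on any separating family of continuous functionals;
\item it can also be checked on real $\lambda$ only, by the Phragm\'en--Lindel\"of theorem in two quadrants.
\end{itemize}
We use these facts without further mention.

\section{Preliminaries}\label{sec:prel}

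Put $L=\dv A\nabla$ and
\[
\mu=\lambda\hat N=N(x,0)+\lambda^{-1}\big(N_t(x,0)+\widehat{N_{tt}}\big),\qquad m=\sqrt\mu .
\]
We work in a half plane $\sigma>\sigma_0\ge1$ with $\sigma_0$ large, so $\mu$ is close to $N(x,0)$. The function $v=m\hat w$ turns~\eqref{eq:model} into
\begin{equation}\label{eq:W}
Lv=Wv,\qquad W=\frac{\lambda^2}{m^2}+\frac{Lm}{m}-q=\frac{\lambda^2}{N(x,0)}+O(|\lambda|).
\end{equation}
The last estimate holds in every $C^k(\overline\cB)$. Let $\Lambda(\lambda):v|_{\partial\Omega}\mapsto\partial_Av$ be the Dirichlet-to-Neumann map of~\eqref{eq:W} in $\Omega$. An index $j=1,2$ refers to one of the two bodies.

\begin{Lemma}\label{lem:direct}
If $\sigma_0$ is large, the Dirichlet problems for $L-W$ in $\Omega$ and in $\cB$ are uniquely solvable, and their solution operators belong to $\cO(0)$ in the usual Sobolev norms. Problem~\eqref{eq:model}--\eqref{eq:data} has a unique solution in $C^1([0,T];H^2(\Omega))$, and this solution is smooth.
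\end{Lemma}

\begin{Lemma}\label{lem:boundary}
As an operator on $L^2(\partial\Omega)$, $\Lambda_1-\Lambda_2\in\cO(0)$. Suppose that the two response operators $R_T$ coincide and that (a) or (b) holds. Then
\[
(m_1-m_2)|_{\partial\Omega}\in\cO(T),\qquad 1_\Gamma(\Lambda_1-\Lambda_2)1_\Gamma\in\cO(T).
\]
\end{Lemma}

If $Lv_j=W_jv_j$ in $\Omega$, Green's formula gives
\begin{equation}\label{eq:green}
\int_\Omega(W_1-W_2)v_1v_2\dd x=\int_{\partial\Omega}v_2\,(\Lambda_1-\Lambda_2)v_1\dd S .
\end{equation}

Next we introduce an auxiliary metric. Its geodesics are not the rays of~\eqref{eq:model}.

\begin{Lemma}\label{lem:metric}
On the ball $2\overline\cB$ there is a smooth metric $g$, conformal to $A^{-1}$, with the following properties. Any two points $x$, $y$ are joined by a unique geodesic, which depends smoothly on them. Let $d$ be the distance and $\cP$ the parallel transport from $y$ to $x$. Then $\varrho=d^2/2$ is smooth, and its Hessian in the direction $(\xi,\eta)\in T_x\times T_y$ satisfies
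\begin{equation}\label{eq:hess}
|\xi-\cP\eta|^2\le\Hess\varrho\le|\xi-\cP\eta|^2+Cd^2(|\xi|^2+|\eta|^2).
\end{equation}
\end{Lemma}

We put $\psi(x)=\varrho(x,0)$, so that $\psi\ge0$ and $\psi'':=\Hess\psi\ge g$.

Define $\alpha>0$ by $\sqrt{\det g}\,g^{-1}=\alpha^2A$, and let $\Delta$ be the Laplacian of $g$. Then $v$ solves~\eqref{eq:W} if and only if $v/\alpha$ is annihilated by $\Delta-V$, where
\[
V=(\alpha^2W-\alpha L\alpha)/\sqrt{\det g}.
\]
Apply Cauchy's estimate on discs of radius $\sigma/2$ to the remainder in~\eqref{eq:W}. After increasing $\sigma_0$ we get
\begin{equation}\label{eq:V}
\|V_j(\cdot,\lambda)\|_{C^2(\overline\cB)}\le C_0|\lambda|^2,\qquad|\partial_\lambda V_j|\le C_0|\lambda|.
\end{equation}
Here $C_0$ depends only on $\Omega$, $A$ and the bound for $\|\log N_j(\cdot,0)\|_{C^2}$. We call \emph{structural} a constant which depends only on these data.

For $(x,y)\in\cB\times\cB$, let $\nabla_1,\Delta_1$ act on $x$ and let $\nabla_2,\Delta_2$ act on $y$. We consider the commuting operators
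\[
D_1=\Delta_1-V_1(x,\lambda),\qquad D_2=\Delta_2-V_2(y,\lambda),\qquad D_3=\partial_{\bar\lambda}.
\]
The system $D_iU=0$ can be solved to finite order on the diagonal:

\begin{Lemma}\label{lem:formal}
For every $h\in C^\infty(\overline\cB)$ there are an integer $k\ge2$ and a function $U_0$, smooth in $(x,y)\in\overline\cB\times\overline\cB$ and holomorphic for $\sigma>\sigma_0$, such that
\[
U_0(x,x,\lambda)=\lambda^{-k}h(x),\qquad|U_0|\le C,\qquad|D_1U_0|+|D_2U_0|\le C|\lambda|^{-2}d^{\,n+1}.
\]
\end{Lemma}

\section{A weighted inequality in two points and one frequency}\label{sec:ineq}

We want to correct $U_0$ to an exact solution, with a correction which is small on the diagonal. We use a weight which behaves like $\tau d(x,y)$, rounded off near the diagonal. For $\tau\ge K\ge1$ put
\[
\ell=\sqrt{d^2+K^2/\tau^2},\qquad p=\tau\ell,\qquad\theta=p/K\ge1,\qquad F(d)=K(\theta-\theta^{19/20}),
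\]
\begin{equation}\label{eq:weight}
s=s_0+B|\lambda|^2/\tau,\qquad\varphi=F(d(x,y))+s\big(\psi(x)+\psi(y)+E\big).
\end{equation}
Let $\Sigma=\{\sigma>\sigma_0,\ |\lambda|<2c_0\tau\}$. Norms and formal adjoints refer to $L^2(\cB\times\cB\times\Sigma)$, with the volume of $g$ on $\cB$. We put $P_i=e^{-\varphi/2}D_ie^{\varphi/2}$.

A triple $(f_1,f_2,f_3)$ of smooth functions on $\overline\cB\times\overline\cB\times\Sigma$, with compact support in $\lambda$, is \emph{admissible} if:
\begin{itemize}
\item $f_1$ vanishes for $x$ near $\partial\cB$, and $f_2$ vanishes for $y$ near $\partial\cB$;
\item $P_if_j=0$ for $i<j$.
\end{itemize}

\begin{Theorem}\label{thm:ineq}
There are structural constants $K,s_0,B,E\ge1$, $c_0\in(0,1]$ and $C$ such that, for all large $\tau$ and all admissible triples,
\[
\sum_{i=1}^3\|f_i\|^2\le C\tau\,\Big\|\sum_{i=1}^3P_i^*f_i\Big\|^2 .
\]
\end{Theorem}

Near the diagonal the proof needs the following inequality with its precise constant. For a real symmetric matrix $H$ we write $H(\xi)=H\xi\cdot\bar\xi$.

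\begin{Lemma}\label{lem:gauss}
Let $H$ be positive definite. Let $\phi(z,\eta)$ be a real quadratic polynomial on $\R^n\times\R^n$ such that $\phi-H(z)/2$ is convex. If $u,v\in L^2$ have compact support and $\mathbf Z=\partial_zu+\partial_\eta v\in L^2$, then
\[
\int H(\mathbf Z)e^\phi\ge\big(\tr H^2-\|H\|^2\big)\int|u|^2e^\phi ,
\]
where $\|H\|$ is the largest eigenvalue.
\end{Lemma}
\Proof By mollification we assume that $u$ and $v$ are smooth. The exponential of a convex quadratic polynomial is a Gaussian average of exponentials of affine functions. The inequality is linear in $e^\phi$, so we can assume that $\phi-H(z)/2$ is affine.

The Fourier--Laplace transform in $\eta$ and Plancherel's theorem then reduce us to functions of $z$ alone, with $\mathbf Z=\partial_zu+\xi v$ and $\xi\in\mathbb C^n$ fixed. Choose an orthonormal basis $e_j$ of $\mathbb C^n$ such that the bilinear product $e_j\cdot H^{1/2}\xi$ vanishes for $j<n$. Put $T_j=(H^{1/2}e_j)\cdot\partial_z$. Then $H(\mathbf Z)\ge\sum_{j<n}|T_ju|^2$. In $L^2(e^\phi\dd z)$ we have $T_j^*T_j-T_jT_j^*=|He_j|^2$, hence $\|T_ju\|\ge|He_j|\,\|u\|$. Finally, $\sum_{j<n}|He_j|^2=\tr H^2-|He_n|^2$.\fine

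\subparagraph*{The proof of Theorem~\ref{thm:ineq}}
The parameters are chosen in the order $K,s_0,B,E,c_0$. The last one is so small that, for large $\tau$,
\[
s\le\tau,\qquad s|\nabla\psi|\le\tau/50\qquad\text{for }\lambda\in\Sigma .
\]
Note also that $|\lambda|^2\le s\tau$. In this proof $C$ and $c$ denote positive structural constants which do not depend on the five parameters. In Steps 1--4, the sign $\int$ denotes integration over $\cB\times\cB$ with $\lambda$ fixed.

\medskip\noindent\emph{Step 1: an identity.}
For $i<j$ the support conditions give
\[
\langle P_i^*f_i,P_j^*f_j\rangle=\langle[P_j,P_i^*]f_i,f_j\rangle+\langle P_jf_i,P_if_j\rangle,
\]
and the last term is zero. Therefore
\begin{equation}\label{eq:identity}
\begin{split}
\Big\|\sum_iP_i^*f_i\Big\|^2={}&\sum_i\|P_if_i\|^2+\sum_i\langle[P_i,P_i^*]f_i,f_i\rangle\\
&+2\re\sum_{i<j}\langle[P_j,P_i^*]f_i,f_j\rangle .
\end{split}
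\end{equation}
Until Step 5 we consider only the commutators with $i,j\le2$, and we omit the potentials. Put
\[
\nabla_i^\pm=\nabla_i\pm\tfrac12\nabla_i\varphi,\qquad X_i=\nabla_i^-f_i,\qquad X_i^+=\nabla_i^+f_i,\qquad X=(X_1,X_2).
\]
Without potentials, $P_i=\nabla_i^+\cdot\nabla_i^+$ and $P_i^*=\nabla_i^-\cdot\nabla_i^-$. We claim that for each $\lambda$ these commutators contribute $\int\cC$, where
\begin{equation}\label{eq:C}
\begin{split}
\cC={}&4\Hess\varphi(X,\bar X)+4\re\sum_i\bar f_i\,\nabla(\Delta_i\varphi)\cdot X\\
&+\sum_{i,j}\big(\Delta_i\Delta_j\varphi-2|\nabla_i\nabla_j\varphi|^2\big)f_i\bar f_j-2\sum_i\Ric(\nabla_i\varphi,\nabla_i\varphi)|f_i|^2 .
\end{split}
\end{equation}
Here $\Hess$ and $\nabla$ act on the pair $(x,y)$.

For $i=j$ we drop the index. The symmetric and skew parts of $P$ are $\Delta+|\nabla\varphi|^2/4$ and $\nabla\varphi\cdot\nabla+\Delta\varphi/2$. Integration by parts gives the classical expression
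\[
\int4\varphi''(\nabla f,\nabla\bar f)+\big(\varphi''(\nabla\varphi,\nabla\varphi)-\Delta^2\varphi\big)|f|^2 .
\]
This agrees with~\eqref{eq:C}, because of
\begin{align*}
\int4\varphi''(X,\bar X)&=\int4\varphi''(\nabla f,\nabla\bar f)+\big(\varphi''(\nabla\varphi,\nabla\varphi)+\Delta|\nabla\varphi|^2\big)|f|^2,\\
\int4\re\bar f\,\nabla\Delta\varphi\cdot X&=-2\int\big(\Delta^2\varphi+\nabla\varphi\cdot\nabla\Delta\varphi\big)|f|^2
\end{align*}
and Bochner's formula $\Delta|\nabla\varphi|^2=2|\varphi''|^2+2\nabla\varphi\cdot\nabla\Delta\varphi+2\Ric(\nabla\varphi,\nabla\varphi)$.

For the mixed term, let $k$ be a tensor index in $x$ and $l$ one in $y$, with summation over repeated indices. Covariant derivatives in $x$ and in $y$ commute, so $[\nabla_l^+,\nabla_k^-]=-\varphi_{kl}$. Hence
\[
[P_2,P_1^*]=-2\nabla_l^+\big(2\varphi_{kl}\nabla_k^-+\varphi_{kkl}\big)+2\varphi_{kll}\nabla_k^-+\varphi_{kkll}-2\varphi_{kl}\varphi_{kl}.
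\]
Moving $\nabla_l^+$ onto $f_2$ gives the remaining terms of~\eqref{eq:C}.

\medskip\noindent\emph{Step 2: the main terms of $\cC$.}
Put $a=F''(d)$, $b=F'(d)/d$ and $G(\theta)=\theta-\theta^{19/20}$. Then
\[
b=\frac{\tau^2}{p}G',\qquad a=\frac{\tau^2}{p}\Big((1-\theta^{-2})\,\theta G''+\theta^{-2}G'\Big).
\]
We have $1/20\le G'\le1$ and $\theta G''=\frac{19}{400}\theta^{-1/20}\le G'$. It follows that
\begin{equation}\label{eq:ab}
\frac{\tau}{20\ell}\le b\le\frac\tau\ell,\qquad c\,\theta^{-1/20}b\le a\le b,\qquad bd\ge\frac{\tau}{25}\ \text{ if }\theta\ge2 .
\end{equation}
The functions $F,a,b$ are smooth functions of $\varrho$. Their derivatives of order $k$ with respect to $\varrho$ are bounded by $C_k\ell^{-2k}$ times $p$, $b$, $b$ respectively.

Let $H$ be the symmetric form at $x$ with eigenvalue $a$ in the direction of the geodesic from $y$, and eigenvalue $b$ on the orthogonal space. (On the diagonal $a=b$.) Put
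\[
\gamma=\tr H,\qquad Z=X_1-\cP X_2,\qquad u=f_1+f_2,\qquad\cE=\sum_{i=1}^2\big(|X_i|^2+\tau^2|f_i|^2\big).
\]
We have $\Hess F=b\Hess\varrho+(a-b)\nabla d\otimes\nabla d$ and $\nabla d\cdot X=\nabla_1d\cdot Z$. So~\eqref{eq:hess} gives
\[
\Hess F(X,\bar X)\ge H(Z),\qquad|\nabla_i\nabla_jF|^2=\tr H^2+O(\tau^2),
\]
and $\Delta_iF=\gamma+b(\Delta_i\varrho-n)$, where $\Delta_i\varrho-n$ is smooth and $O(d^2)$. Since $\gamma$ is a function of $\varrho$, we get
\begin{align*}
\nabla(\Delta_i\varphi)\cdot X&=\nabla\gamma\cdot X+O(\tau|X|),&|\nabla\gamma\cdot X|&\le Cb\ell^{-1}|Z|,\\
\Delta_i\Delta_j\varphi&=\gamma_1+O(\tau^2),&|\gamma_1|&\le Cb^2/p .
\end{align*}
Here $\gamma_1=\gamma''(d)+(n-1)\gamma'(d)/d$. The leading terms do not depend on $i$ and $j$, so in~\eqref{eq:C} they involve $f_1$ and $f_2$ only through $u$. Moreover $a\ell^2\ge cp^{1/2}$, and therefore $b\ell^{-1}|Z||u|\le Cp^{-1/4}(H(Z)+b^2|u|^2)$.

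To treat the terms with $\psi''$ we use
\[
|\nabla_i^2\varphi|^2=|\nabla_i^2F|^2+2s\langle\psi'',\nabla_i^2\varphi\rangle-s^2|\psi''|^2 .
\]
For any smooth real symmetric tensor $S$ in the $i$-th variable, integration by parts gives
\begin{equation}\label{eq:S}
\int S(X_i,\bar X_i)=\int S(X_i^+,\bar X_i^+)+\dv_i(S\nabla_i\varphi)|f_i|^2 .
\end{equation}
For $S=\psi''$ the divergence is $\langle\psi'',\nabla_i^2\varphi\rangle+O(\tau)$, so the two terms containing $\langle\psi'',\nabla_i^2\varphi\rangle$ cancel. The Ricci term is $O(\cE)$. We obtain
\begin{equation}\label{eq:CQ}
\int\cC\ge\int\Big(Q+4s\sum_i|X_i^+|^2-C\cE\Big),
\end{equation}
\[
Q=4H(Z)-2(\tr H^2)|u|^2-Cp^{-1/10}\big(H(Z)+b^2|u|^2\big).
\]

Now use~\eqref{eq:S} with $S=g$. We have $\Delta_i\varphi\le C\tau^2/K$ and $f_i\nabla_i\varphi=X_i^+-X_i$. By~\eqref{eq:ab}, $|\nabla_i\varphi|\ge\tau/50$ where $\theta\ge2$. Hence, for $K$ large,
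\begin{equation}\label{eq:E}
\int\cE\le C\int\sum_i|X_i^+|^2+C\tau^2\int_{\theta\le2}\big(|f_1|^2+|f_2|^2\big).
\end{equation}
It remains to bound $\int Q$ from below. We take $s_0^{3/5}\ge2K$ and distinguish two regions.

\medskip\noindent\emph{Step 3: the region $p\ge s^{3/5}$.}
Let $Y=\sum_{i\le2}(P_i-P_i^*)f_i$, now with the potentials included. Then
\begin{align*}
Y&=\sum_i\Big(2\nabla_i\varphi\cdot X_i+\big(|\nabla_i\varphi|^2+\Delta_i\varphi-V_i+\bar V_i\big)f_i\Big)\\
&=(b^2d^2+\gamma)u+O\big(\tau|Z|+s\sqrt\cE\big).
\end{align*}
In this region $b^2d^2+\gamma\ge c\tau^2$. Since $b\le\tau^2/p$,
\[
b^2|u|^2\le\frac{C}{p^2}\big(|Y|^2+\tau^2|Z|^2+s^2\cE\big)\le C\big(s^{-1}|Y|^2+p^{-1/2}H(Z)+s^{4/5}\cE\big).
\]
For $K$ large we have $Q\ge3H(Z)-Cb^2|u|^2$, and therefore
\begin{equation}\label{eq:outer}
Q\ge b^2|u|^2-Cs^{-1}|Y|^2-Cs^{4/5}\cE\qquad\text{where }p\ge s^{3/5}.
\end{equation}

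\medskip\noindent\emph{Step 4: the region $p\le s^{3/5}$.}
We cut this region into cells on which $\varphi$ is almost quadratic. Put $r=s^{-2/5}$. Take a quadratic partition of unity in $y$ at scale $r$, and one in $x-y$ at scale
\[
\tau^{-2/5}\big(|x-y|^2+K^2/\tau^2\big)^{3/10}.
\]
This scale is comparable with $\ell p^{-2/5}$. Its gradient is $O(K^{-2/5})$, so the partition can be chosen with bounded overlap. Let $\chi_k$ be those products of the two partitions whose supports meet the region. Then $\sum\chi_k^2\le1$, with equality where $p\le s^{3/5}$.

Fix $\chi=\chi_k$ and a point $(x_*,y_*)$ of the region in $\supp\chi$. A star denotes values at this point. For both $x$ and $y$ we use normal coordinates centered at $y_*$, and we put $z=x-y$, $\eta=(x+y)/2$. On $\supp\chi$, the functions $\ell$ and $p$ are comparable with $\ell_*$ and $p_*$. Also $p\le Cs^{3/5}$, and $\ell\le Cr$ because $s\le\tau$. Consequently
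\begin{gather*}
|x|+|y|\le Cr,\qquad|z-z_*|\le C\ell p^{-2/5},\\
|\partial_x\chi|\le Cp^{2/5}/\ell,\qquad|(\partial_x+\partial_y)\chi|\le Cs^{2/5},\\
g=I+O(r^2),\qquad\cP=I+O(\ell),\qquad\nabla_1\varrho=z+O(r^2|z|).
\end{gather*}
In particular $d^2=|z|^2(1+O(r^2))$.

Replace $F(d)$ by $F(|z|)$, and then by its second order Taylor polynomial at $z_*$, whose Hessian is $H_*$. Replace $\psi$ by its second order Taylor polynomial at the center. The three errors in $\varphi$ are $O(pr^2)$, $O(p^{-1/5})$ and $O(sr^3)$. Thus on $\supp\chi$
\[
\varphi=\phi+O(p^{-1/5}),
\]
where $\phi$ is a quadratic polynomial and $\phi-H_*(z)/2-s|\eta|^2$ is convex. Furthermore $H=H_*+O(bp^{-2/5})$. By~\eqref{eq:ab}, the ratio of these two forms is $1+O(p^{-1/5})$.

Let $h_i=\chi e^{-\varphi/2}f_i$, extended by zero outside $\cB\times\cB$. By the support conditions, $\partial_xh_1$ and $\partial_yh_2$ belong to $L^2$. So does
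\[
\mathbf Z=\partial_xh_1-\partial_yh_2=\partial_z(h_1+h_2)+\tfrac12\partial_\eta(h_1-h_2).
\]
Put $I_*=\int H_*(\mathbf Z)e^\phi$, with Lebesgue measure in the coordinates. We apply Lemma~\ref{lem:gauss} twice. The second time we exchange $z$ and $\eta$ and use the matrix $2sI$. This gives
\begin{equation}\label{eq:twice}
I_*\ge\big(a_*^2+(n-2)b_*^2\big)\int|h_1+h_2|^2e^\phi,\qquad I_*\ge a_*s\int|h_1-h_2|^2e^\phi .
\end{equation}
The first constant is large enough to compensate the negative term of $Q$, because $n\ge3$:
\begin{equation}\label{eq:margin}
4\big(a^2+(n-2)b^2\big)-2\tr H^2=2a^2+2(n-3)b^2\ge2a^2\ge c\,\theta^{-1/10}b^2 .
\end{equation}

We compare $\mathbf Z$ with $Z$, regarding the $X_i$ as covectors:
\[
e^{\varphi/2}\mathbf Z=\chi Z+\omega,\qquad\omega=\chi(\cP-I)X_2+u\,\partial_x\chi-f_2(\partial_x+\partial_y)\chi .
\]
The bounds above give $H_*(\omega)\le C(p^{-1/5}b^2|u|^2+s^{4/5}\cE)$. Use the inequality $H_*(\xi-\omega)\ge(1-\epsilon)H_*(\xi)-\epsilon^{-1}H_*(\omega)$ with $\epsilon=p_*^{-1/10}$. We get
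\[
\int\chi^2Q\ge(4-C\epsilon)I_*-\big(2\tr H_*^2+C\epsilon b_*^2\big)\int|h_1+h_2|^2e^\phi-\mathcal R_k,
\]
\[
\mathcal R_k=C\int_{\supp\chi}\big(p^{-1/10}b^2|u|^2+s^{9/10}\cE\big).
\]
Let $\delta=a_*^2/(nb_*^2)$. Then $\delta\ge c\,\theta_*^{-1/10}=cK^{1/10}\epsilon$, so $\epsilon/\delta$ is small when $K$ is large. By~\eqref{eq:twice} and~\eqref{eq:margin},
\[
(4-\delta)I_*\ge\big(2\tr H_*^2+a_*^2\big)\int|h_1+h_2|^2e^\phi .
\]
At least $\delta I_*/2$ is left, and to it we apply the second inequality in~\eqref{eq:twice}. The result is
\[
\int\chi_k^2Q\ge c\int\chi_k^2\,\theta^{-1/10}\big(b^2|u|^2+as|f_1-f_2|^2\big)-\mathcal R_k .
\]

Sum over $k$, and add the integral of~\eqref{eq:outer} multiplied by $1-\sum\chi_k^2$. The term $c\,\theta^{-1/10}b^2|u|^2$ then appears on all of $\cB\times\cB$. For $K$ large it absorbs the first part of $\sum\mathcal R_k$, since $p^{-1/10}=K^{-1/10}\theta^{-1/10}$. Where $\theta\le2$, both $a$ and $b$ are comparable with $\tau^2/K$, and $\tau^2/K\ge s$. Hence
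\begin{equation}\label{eq:Q}
\int Q\ge\frac{c\,s\tau^2}{K}\int_{\theta\le2}\big(|f_1|^2+|f_2|^2\big)-Cs^{9/10}\int\cE-Cs^{-1}\int|Y|^2 .
\end{equation}

\medskip\noindent\emph{Step 5: the potentials and the frequency.}
We now fix $K$. Combine~\eqref{eq:CQ}, \eqref{eq:E} and~\eqref{eq:Q}, and fix $s_0$ large. With a constant $c_1=c_1(K)>0$ we obtain
\[
\int\cC\ge c_1s\int\cE-\frac1{16}\int|Y|^2 .
\]
The potentials do not change $[P_2,P_1^*]$. They add to $\cC$ the expression
\[
2\re\sum_{i\le2}\bar f_i\big(2\nabla V_i\cdot X_i+f_i\Delta V_i\big).
\]
By~\eqref{eq:V} its modulus is at most $C|\lambda|^2\cE/\tau\le Cs\cE/B$. We fix $B$ so that this is at most $c_1s\cE/4$.

The commutators with $P_3$ are
\begin{align*}
[P_3,P_3^*]&=\varphi_{\lambda\bar\lambda}\ge BE/\tau,\\
[P_3,P_i^*]f_i&=-\frac{B\lambda}{\tau}\big(2\nabla\psi\cdot X_i+f_i\Delta\psi\big)-\overline{\partial_\lambda V_i}\,f_i\qquad(i\le2).
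\end{align*}
The second expression is bounded by $C\sqrt{B/\tau}\,\sqrt{s\cE}$. Put $J=\langle\varphi_{\lambda\bar\lambda}f_3,f_3\rangle$. If $E$ is large, the mixed terms of~\eqref{eq:identity} which contain $f_3$ are bounded by $J/2+(c_1/4)\|\sqrt{s\cE}\|^2$. So
\[
\Big\|\sum_iP_i^*f_i\Big\|^2\ge\sum_i\|P_if_i\|^2+\frac J2+\frac{c_1}{2}\big\|\sqrt{s\cE}\big\|^2-\frac1{16}\|Y\|^2 .
\]
Finally, $Y=P_1f_1+P_2f_2+P_3^*f_3-\sum_iP_i^*f_i$ and $\|P_3^*f_3\|^2=\|P_3f_3\|^2+J$. Thus
\[
\|Y\|^2\le4\Big(\sum_i\|P_if_i\|^2+J+\Big\|\sum_iP_i^*f_i\Big\|^2\Big).
\]
The last two inequalities bound $J+\|\sqrt{s\cE}\|^2$ by a structural multiple of $\|\sum P_i^*f_i\|^2$. This proves the theorem.\fine

We can now correct $U_0$. Let $\Sigma'=\{\sigma\ge\sigma_0+1,\ |\lambda|\le c_0\tau\}$.

\begin{Theorem}\label{thm:solutions}
There is a structural constant $\beta_0$ with the following property. Let $h$ and $k$ be as in Lemma~\ref{lem:formal}. For every large $\tau$ there is a smooth function $U$ on $\cB\times\cB\times\Sigma$, holomorphic in $\lambda$, such that $D_1U=D_2U=0$. For $\lambda\in\Sigma'$ and $x\in\overline\Omega$ it satisfies
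\begin{gather}
|U(x,x,\lambda)-\lambda^{-k}h(x)|\le C\tau^{-1/2}e^{\beta_0|\lambda|^2/\tau},\label{eq:diag}\\
\|U(\cdot,\cdot,\lambda)\|_{C^j(\overline\Omega\times\overline\Omega)}\le C_je^{\beta_0\tau}\qquad(j\ge0).\label{eq:size}
\end{gather}
The constants $C$ and $C_j$ do not depend on $\tau$ or $\lambda$.
\end{Theorem}
\Proof Let $\mathcal M$ be the closure of the space of the sums $\sum P_i^*f_i$ with admissible triples. Let $e^{-\varphi/2}R$ be the orthogonal projection of $e^{-\varphi/2}U_0$ on $\mathcal M$, and put $U=U_0-R$. We have
\[
\Big\langle e^{-\varphi/2}U_0,\sum_iP_i^*f_i\Big\rangle=\sum_{i\le2}\langle e^{-\varphi/2}D_iU_0,f_i\rangle .
\]
Since $\varphi\ge(\tau d-K)/20$, Lemma~\ref{lem:formal} gives $\|e^{-\varphi/2}D_iU_0\|\le C\tau^{-n-1}$. By Theorem~\ref{thm:ineq},
\begin{equation}\label{eq:R}
\|e^{-\varphi/2}R\|\le C\tau^{-n-1/2}.
\end{equation}

We show that $e^{-\varphi/2}U\perp\mathcal M$ implies the three equations. The triples $(f_1,0,0)$ give $D_1U=0$.

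Let $\cH$ be the space of the $g$-harmonic functions in $L^2(\cB)$ and let $\Pi$ be the orthogonal projection on it. By regularity for the Dirichlet problem of $\Delta^2$, $\Pi$ preserves $C^\infty(\overline\cB)$. So $\cH\cap C^\infty(\overline\cB)$ is dense in $\cH$. Let $\Delta_D$ be the Dirichlet Laplacian of $\cB$ and put $S_j(\lambda)=(I-\Delta_D^{-1}V_j)^{-1}$. By Lemma~\ref{lem:direct} this is a holomorphic family of isomorphisms of each Sobolev space of nonnegative order. It maps $\cH$ onto the $L^2$ kernel of $\Delta-V_j$.

Hence $U=S_1v$, where $v(y,\lambda)$ takes values in $\cH$. Let $\xi$ be a finite sum of products of a test function of $(y,\lambda)$ and a smooth element of $\cH$. The triple $(0,e^{-\varphi/2}S_1\xi,0)$ is admissible, and it gives
\[
\langle v,D_2^*(M\xi)\rangle=0,\qquad M(y,\lambda)=\Pi S_1^*e^{-\varphi}S_1|_{\cH}.
\]
By density this holds for every $\cH$-valued test function $\xi$. The operators $M$ are positive, boundedly invertible and smooth in $(y,\lambda)$. So $M\xi$ is an arbitrary $\cH$-valued test function. We conclude that $D_2v=0$, that is, $D_2U=0$.

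Repeat this argument with $\cH\otimes\cH$, $S_1\otimes S_2$ and the triples $(0,0,f_3)$. The adjoint of $S_1\otimes S_2$ is antiholomorphic, so it commutes with $D_3^*=-\partial_\lambda$. We get $D_3U=0$. Then $U$ is smooth, by ellipticity of $D_1+D_2$.

On $\Sigma$ we have $|\partial_\lambda\varphi|\le C$. By the mean value inequality, \eqref{eq:R} holds also in $L^2(\cB\times\cB)$ for each $\lambda\in\Sigma'$. Consider the ball of radius $1/\tau$ centered at $(x,x)$. On this ball $|V_j|\le C\tau^2$ and $(D_1+D_2)R=O(\tau^{-n-1})$. Also $\varphi\le C+\beta_0|\lambda|^2/\tau$ there, with $\beta_0$ structural. The rescaled interior estimate in dimension $2n$ costs a factor $\tau^n$ and gives~\eqref{eq:diag}. Finally, $\varphi$ is bounded everywhere by a structural multiple of $\tau$. After increasing $\beta_0$, interior estimates for $(D_1+D_2)U=0$ give~\eqref{eq:size}.\fine

\section{Identification of $N(x,t)$}\label{sec:ident}

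First we pass from the boundary maps to the coefficients of~\eqref{eq:W}.

\begin{Theorem}\label{thm:local}
There is a structural constant $T_*$ such that, if $t>T_*$ and $\Lambda_1-\Lambda_2\in\cO(t)$, then $(W_1-W_2)|_\Omega\in\cO(t-T_*)$.
\end{Theorem}
\Proof Fix $h$, take $U$ from Theorem~\ref{thm:solutions} and put
\[
\Phi_\tau(\lambda)=\lambda^{-2}\int_\Omega(W_1-W_2)\,\alpha(x)^2\,U(x,x,\lambda)\dd x .
\]
Let $\beta=(\beta_0+1)/c_0^2$ and $T_*=2\beta c_0$. By~\eqref{eq:diag},
\begin{equation}\label{eq:first}
|\Phi_\tau(\lambda)|\le Ce^{\beta|\lambda|^2/\tau}\qquad\text{on }\Sigma'.
\end{equation}

Let $e_i$ be an orthonormal basis of eigenfunctions of the Laplacian of $\partial\Omega$. On $\partial\Omega\times\partial\Omega$ write $\alpha(x)\alpha(y)U=\sum c_{il}\,e_i(x)e_l(y)$. The coefficients decay rapidly, and $\sum|c_{il}|\le Ce^{\beta_0\tau}$ by~\eqref{eq:size}. Let $v_j^i$ solve $Lv=W_jv$ with boundary value $e_i$. By uniqueness for the Dirichlet problem in each variable,
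\[
\alpha(x)\alpha(y)U=\sum c_{il}\,v_1^i(x)v_2^l(y)\qquad\text{in }\Omega\times\Omega .
\]
Apply~\eqref{eq:green} to each term. The powers of $|\lambda|$ are bounded by $Ce^\tau$, so
\begin{equation}\label{eq:second}
|\Phi_\tau(\lambda)|\le Ce^{(\beta_0+1)\tau-t\sigma}=Ce^{\beta|\lambda|^2/\tau-t\sigma}\qquad\text{if }\lambda\in\Sigma',\ |\lambda|=c_0\tau .
\end{equation}

Consider the holomorphic function $\Phi_\tau(\lambda)\exp\big(\beta\lambda^2/\tau+(t-T_*)\lambda\big)$, and note that $|\lambda|^2+\re\lambda^2=2\sigma^2$. By~\eqref{eq:first}, this function is bounded on the straight part of $\partial\Sigma'$. By~\eqref{eq:second}, on the circular part it is bounded by $C\exp(2\beta\sigma^2/\tau-T_*\sigma)\le C$. Both bounds are independent of $\tau$, and by the maximum principle they hold in $\Sigma'$. Now fix $\lambda$, let $\tau\to\infty$ and use~\eqref{eq:diag}:
\[
\Big|\int_\Omega(W_1-W_2)\,\alpha^2h\dd x\Big|\le C|\lambda|^{k+2}e^{-(t-T_*)\sigma}.
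\]
As $h$ varies, these integrals form a separating family of functionals.\fine

\subparagraph*{The proof of Theorem~\ref{thm:main}}
We first show that
\begin{equation}\label{eq:Wequal}
(W_1-W_2)|_\Omega\in\cO(T-T_0).
\end{equation}
In case (a) this follows from Lemma~\ref{lem:boundary} and Theorem~\ref{thm:local}, with $T_0=T_*$.

In case (b) we propagate the data through the known layer, as is done for elliptic problems in~\cite{AU}. We can assume that $\Omega'\subset\Omega$ is a connected collar. We use the H\"older stability of the elliptic Cauchy problem~\cite[Sect.~3.3]{Isakov}, in the following form. Let $P$ be a second order elliptic operator with smooth real coefficients, and let $|P\tilde u|\le M(|\tilde u|+|\nabla\tilde u|)$ in a bounded domain. Suppose that $\|\tilde u\|_{H^1}\le\epsilon_0$ and that the Cauchy data on a smooth open part of the boundary have $H^1\times L^2$ norm at most $\epsilon_1\le\epsilon_0$. Then on each compact subset $\|\tilde u\|_{L^2}\le C\epsilon_1^\kappa\epsilon_0^{1-\kappa}$, where $C$ and $\kappa\in(0,1)$ depend only on $P$, $M$ and the sets.

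Let $t_0$ be the largest number in $[0,T]$ such that $(W_1-W_2)|_\Omega\in\cO(t_0)$. Put $\Lambda'=\Lambda_1-\Lambda_2$. We claim that, for smooth $\phi$ and $\delta\ge0$,
\begin{equation}\label{eq:claim}
(\Lambda'\phi)|_\Gamma\in\cO(t_0+\delta)\quad\Longrightarrow\quad\Lambda'\phi\in\cO(t_0+\kappa\delta).
\end{equation}
Let $v_j$ solve $Lv_j=W_jv_j$ with boundary value $\phi$, and put $u=v_1-v_2$. Then $(L-W_2)u=(W_1-W_2)v_1$, so $u\in\cO(t_0)$. The Cauchy data of $u$ are $(0,\Lambda'\phi)$. For large real $\lambda=\sigma$, the function $\tilde u=e^{i\sigma x_0}u(x)$ satisfies
\[
\big|L\tilde u+N_1(x,0)^{-1}\partial_{x_0}^2\tilde u\big|\le M|\partial_{x_0}\tilde u|\qquad\text{in }(-1,1)\times\Omega',
\]
with $M=1+\sup_{\Omega'}|\partial_tN_1(\cdot,0)|/N_1(\cdot,0)^2$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\Omega\setminus\Omega'$. The stability estimate gives $u\in\cO(t_0+\kappa\delta)$ on $\supp\nabla\chi$. Let $Lv'=W_2v'$, with any smooth boundary value $\phi'$. By~\eqref{eq:green},
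\[
\int_{\partial\Omega}\phi'\,\Lambda'\phi\dd S=\int_\Omega\chi v'(L-W_2)u\dd x=\int_\Omega u\,[L,\chi]v'\dd x .
\]
This proves~\eqref{eq:claim}.

By Lemma~\ref{lem:boundary} we can apply~\eqref{eq:claim} to $\phi\in C_c^\infty(\Gamma)$ with $\delta=T-t_0$. The operator $\Lambda'$ is symmetric for the bilinear pairing, so $(\Lambda'\phi')|_\Gamma\in\cO(t_0+\kappa\delta)$ for every smooth $\phi'$. A second application gives $\Lambda'\in\cO(t_0+\kappa^2\delta)$. By Theorem~\ref{thm:local} and the maximality of $t_0$, we must have $\kappa^2\delta\le T_*$. This is~\eqref{eq:Wequal} with $T_0=T_*/\kappa^2$.

Now we return to the kernels. Divide~\eqref{eq:Wequal} by $\lambda^2$ and let $\lambda\to+\infty$. By~\eqref{eq:W} we get $N_1(\cdot,0)=N_2(\cdot,0)$.

Suppose $q_1=q_2=q$. From~\eqref{eq:W} we have $Lm_j=(W_j+q)m_j-\lambda^2/m_j$. Hence
\[
L(m_1-m_2)-\Big(W_1+q+\frac{\lambda^2}{m_1m_2}\Big)(m_1-m_2)=(W_1-W_2)m_2 .
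\]
For large real $\lambda$ the coefficient in parentheses is real and at least $1$. The maximum principle gives
\[
\sup_\Omega|m_1-m_2|\le\sup_{\partial\Omega}|m_1-m_2|+C\sup_\Omega|W_1-W_2| .
\]
By Lemma~\ref{lem:boundary} and~\eqref{eq:Wequal}, $\hat N_1-\hat N_2\in\cO(T-T_0)$ in $\Omega$. That is, $N_1=N_2$ on $\Omega\times[0,T-T_0]$.

Conversely, suppose that the kernels agree on this set. Then $m_1-m_2\in\cO(T-T_0)$ in $C^2(\overline\Omega)$. By~\eqref{eq:W} and~\eqref{eq:Wequal}, $q_1-q_2\in\cO(T-T_0)$. This function does not depend on $\lambda$, so it is zero.\fine

The next statement includes the kernels $N=N(t)$ of~\cite{Pandolfi}, now regarded as unknown.

\begin{Corollary}\label{cor:product}
Under the hypotheses of Theorem~\ref{thm:main}, let $T>T_0$ and let the response operators coincide. If each $N_j$ is the product of a function of $x$ and a function of $t$, then $N_1=N_2$ on $\Omega\times[0,T]$ and $q_1=q_2$.
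\end{Corollary}
\Proof Fix $x'\in\partial\Omega$. Then $N_j(x,t)=N_j(x,0)N_j(x',t)/N_j(x',0)$. The right side does not depend on $j$, by Theorem~\ref{thm:main} and Lemma~\ref{lem:boundary}. Theorem~\ref{thm:main} then gives $q_1=q_2$.\fine

\subparagraph*{The proof of Theorem~\ref{thm:example}}
We use a change of variables which depends on the frequency, an idea known from perfectly matched layers~\cite{CW}. Assume $0\in\Omega$, and let $\chi\ne0$ be a real radial test function supported in a ball contained in $\Omega$. Put $\mathsf Jx=(-x_2,x_1,0,\dots,0)$ and $S(x)\xi=(\mathsf Jx\cdot\xi)\nabla\chi(x)$. Then $S^2=0$. Define
\[
\mathbf N_\epsilon(x,t)=\frac1\pi\int_0^\pi e^{-(2-\cos\vartheta)t}\Big[I+\epsilon\cos\vartheta\,(S+S^T)+\epsilon^2\cos2\vartheta\,S^TS\Big]\dd\vartheta .
\]
For small $\epsilon$ the matrix in brackets is at least $I/2$, so $\mathbf N_\epsilon$ is completely monotone. Also $\re\hat{\mathbf N}_\epsilon\ge c|\lambda|^{-2}I$ for $\sigma\ge1$, so the direct problem is solved as in Lemma~\ref{lem:direct}. The kernel $\mathbf N_0$ is homogeneous and isotropic. We have
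\[
\mathbf N_\epsilon(x,0)=I,\qquad\partial_t\mathbf N_\epsilon(x,0)=-2I+\tfrac\epsilon2(S+S^T).
\]
The matrix $S+S^T$ has zero trace and is not identically zero. So for $\epsilon\ne0$ the kernel is not of the form $N(x,t)A(x)$. In particular, it does not come from $\mathbf N_0$ by a change of the space variables.

Let $\zeta=\sqrt{(\lambda+2)^2-1}$. The Fourier series of the Poisson kernel gives
\[
\frac1\pi\int_0^\pi\frac{\cos j\vartheta\dd\vartheta}{\lambda+2-\cos\vartheta}=\frac{(\lambda+2-\zeta)^j}{\zeta}.
\]
Hence $\hat{\mathbf N}_\epsilon=\zeta^{-1}(I+kS^T)(I+kS)$ with $k=\epsilon(\lambda+2-\zeta)$.

For real $\lambda>0$ put $\Psi(x)=e^{-k\chi(x)\mathsf J}x$. This is a diffeomorphism of $\Omega$ which is the identity near $\partial\Omega$. Its Jacobian matrix is a rotation times $I-kS^T$. So $\det D\Psi=1$ and $D\Psi^{-1}D\Psi^{-T}=(I+kS^T)(I+kS)$. It follows that composition with $\Psi$ maps the solutions of $\dv(\hat{\mathbf N}_0\nabla v)=\lambda v$ onto those of $\dv(\hat{\mathbf N}_\epsilon\nabla v)=\lambda v$, and it preserves the Cauchy data. The two tractions therefore have the same Laplace transform for large real $\lambda$, and so they are equal.\fine

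\section{Appendix: the proofs of the lemmas of Sect.~\ref{sec:prel}}

\subparagraph*{The proof of Lemma~\ref{lem:direct}}
Let $v\in H^1_0$, on $\Omega$ or on $\cB$. By~\eqref{eq:W},
\[
\re\Big(\bar\lambda\int A\nabla v\cdot\nabla\bar v+W|v|^2\Big)\ge c\,\sigma\big(\|\nabla v\|^2+|\lambda|^2\|v\|^2\big)-C|\lambda|^2\|v\|^2 .
\]
So the form is coercive for $\sigma>\sigma_0$. The Lax--Milgram lemma and elliptic regularity for $L$ give the first statement.

Let $v$ solve~\eqref{eq:W} with boundary value $m\hat f$. The transform $\hat f$ decays faster than any power of $|\lambda|$, so $v/m$ is the transform of a smooth solution of~\eqref{eq:model}--\eqref{eq:data}. Its traction has transform $\lambda^{-1}\Theta\hat f$, where
\begin{equation}\label{eq:Theta}
\Theta=m\Lambda m-m\,\partial_Am .
\end{equation}

For uniqueness, let $w$ be a solution on $[0,T]$ with $f=0$. Extend it to $t>T$ with bounded support and zero boundary values. It solves~\eqref{eq:model} with a source which vanishes on $[0,T]$. Hence $\hat w\in\cO(T)$, and $w=0$ on $[0,T]$.\fine

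\subparagraph*{The proof of Lemma~\ref{lem:boundary}}
Let $\Lambda_0$ be the Dirichlet-to-Neumann map of $L$. It is an elliptic pseudodifferential operator of order one~\cite{LU}, hence a Fredholm operator from $H^1(\partial\Omega)$ to $L^2(\partial\Omega)$. Let $Lv_0=0$ with boundary value $\phi\in L^2(\partial\Omega)$, so that $v_0\in L^2(\Omega)$. Then
\[
(\Lambda_j-\Lambda_0)\phi=\partial_A(L-W_j)^{-1}(W_jv_0)\in H^{1/2}(\partial\Omega),
\]
where the inverse is taken with zero Dirichlet data. So $\Lambda_j-\Lambda_0$ is compact on $L^2(\partial\Omega)$ and belongs to $\cO(0)$.

Take $f=\phi(x)\eta(t)$ with $\phi\in C_c^\infty(\Gamma)$, $0\le\eta\in C_c^\infty(0,\epsilon)$ and $\int\eta=1$. The equality of the responses gives $\hat\eta\,1_\Gamma(\Theta_1-\Theta_2)\phi\in\cO(T)$. We have $\hat\eta(\sigma)\ge e^{-\epsilon\sigma}$ and $\epsilon$ is arbitrary. Hence $1_\Gamma(\Theta_1-\Theta_2)\phi\in\cO(T)$.

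In case (b), $m_1=m_2$ near $\partial\Omega$. Then $\Theta_1-\Theta_2=m_1(\Lambda_1-\Lambda_2)m_1$ is bounded on $L^2(\partial\Omega)$, and the conclusion follows.

In case (a), $\Theta_1-\Theta_2\in\cO(T)$ as an operator from $H^1$ to $L^2$. Modulo compact operators it equals $(\mu_1-\mu_2)\Lambda_0$. The distance of a multiplication operator on $L^2$ from the compact operators is the supremum of the modulus of the multiplier. Therefore $\mu_1-\mu_2$ and $m_1-m_2$ belong to $\cO(T)$ in $C(\partial\Omega)$, and hence in every $C^k(\partial\Omega)$. Now~\eqref{eq:Theta} gives
\[
\Lambda_1-\Lambda_2-\Big(\frac{\partial_Am_1}{m_1}-\frac{\partial_Am_2}{m_2}\Big)=m_1^{-1}\Theta_1m_1^{-1}-m_2^{-1}\Theta_2m_2^{-1}\in\cO(T).
\]
The left side belongs to $\cO(0)$ as an operator on $L^2(\partial\Omega)$, so it belongs to $\cO(T)$ in this norm too. Since $\Lambda_1-\Lambda_2$ is compact, the function in parentheses belongs to $\cO(T)$. Then so does $\Lambda_1-\Lambda_2$.\fine

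\subparagraph*{The proof of Lemma~\ref{lem:metric}}
Let $g_0=A^{-1}$, $\rho=x_1^2+\dots+x_n^2$, $h=e^{k\rho}$ and $g=e^{2h}g_0$. Derivatives and norms below refer to $g_0$. The sectional curvatures of a plane $\pi$ are related by
\[
e^{2h}\sec_g(\pi)=\sec_{g_0}(\pi)-\tr_\pi\Hess h-|(\nabla h)^\perp|^2,
\]
where $\perp$ denotes the component orthogonal to $\pi$. Since $h\ge1$,
\[
\tr_\pi\Hess h+|(\nabla h)^\perp|^2\ge kh\big(\tr_\pi\Hess\rho+k|\nabla\rho|^2\big).
\]
The Hessian of $\rho$ is positive definite near $0$, and $\nabla\rho\ne0$ elsewhere. So for large $k$ the right side is at least $ck$ on $2\overline\cB$, and $g$ has negative curvature. The second fundamental form of the boundary becomes $e^h(\mathrm{II}+(\partial_\nu h)g_0)$, which is positive for large $k$.

A compact simply connected manifold with strictly convex boundary and no conjugate points is simple~\cite[Sect.~3.8]{PSU}: any two points are joined by a unique geodesic, which is minimizing and depends smoothly on them. Parametrize this geodesic $\mathsf c$ on $[0,1]$, and let $\mathcal J$ be the Jacobi field with end values $\eta$ and $\xi$. By the second variation formula,
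\[
\Hess\varrho=\int_0^1|\mathcal J'|^2-\langle\mathrm{Rm}(\mathcal J,\dot{\mathsf c})\dot{\mathsf c},\mathcal J\rangle\ \ge\int_0^1|\mathcal J'|^2\ge|\xi-\cP\eta|^2 .
\]
The upper bound in~\eqref{eq:hess} follows because $\mathcal J$ minimizes the first integral. Compare it with the field which is affine in a parallel frame.\fine

\subparagraph*{The proof of Lemma~\ref{lem:formal}}
Let $I^j$ be the space of the smooth functions on $\overline\cB\times\overline\cB$ which are $O(d^j)$. For $U\in I^j$, let $[U]_j(y,z)$ be the part of degree $j$ of the Taylor expansion of $U(\exp_yz,y)$ in $z\in T_y$. Conversely, a smooth field $\pi(y,z)$ of homogeneous polynomials in $z$ defines the function $\tilde\pi(x,y)=\pi(y,\exp_y^{-1}x)$.

In normal coordinates, $g-I$ vanishes to second order at the center and $\exp_y^{-1}x-(x-y)$ vanishes to third order. So the following Euclidean formulas remain true:
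\begin{itemize}
\item if $U\in I^{j+2}$, then $D_1U,D_2U\in I^j$ and $[D_1U]_j=[D_2U]_j=\Delta_z[U]_{j+2}$;
\item if $\pi$ has degree $j+1$, then $(D_1-D_2)\tilde\pi\in I^j$ and its leading part is $2\delta\pi$, where $\delta=\sum_l\nabla_{y_l}\partial_{z_l}$ is the covariant divergence.
\end{itemize}

We call $\pi$ harmonic if $\Delta_z\pi=0$. We claim that $\delta$, from harmonic fields of degree $j+1$ to harmonic fields of degree $j$, has a right inverse which is continuous in $C^\infty(\overline\cB)$. Up to a constant, the symbol of $\delta^*$ maps $\omega$ to the harmonic part of $(\xi\cdot z)\omega$. If this part vanishes and $\xi\ne0$, then $|z|^2$ divides the harmonic polynomial $\omega$, so $\omega=0$. Hence $\delta\delta^*$ is strongly elliptic, and its Dirichlet problem is Fredholm of index zero. Its kernel consists of the solutions of $\delta^*\omega=0$ which vanish on $\partial\cB$. These are trace-free conformal Killing tensors. By a theorem of Dairbekov and Sharafutdinov~\cite{DS}, on a connected manifold of dimension at least two such a tensor is zero if it vanishes on a hypersurface, which may be part of the boundary. So $\delta^*(\delta\delta^*)^{-1}$ is the required inverse.

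Start from $U=h(y)$, and suppose by induction that $r_i=D_iU\in I^j$ for $i=1,2$. Since $D_2r_1=D_1r_2$, the field $[r_1-r_2]_j$ is harmonic. Choose a harmonic $\pi$ of degree $j+1$ with $2\delta\pi=-[r_1-r_2]_j$, and add $\tilde\pi$ to $U$. The two errors remain in $I^j$, and now they have the same leading part. The operator $\Delta_z$ maps the polynomials of degree $j+2$ onto those of degree $j$. So we can remove this common part by adding a term of degree $j+2$. Then both errors belong to $I^{j+1}$.

We stop when they belong to $I^{n+1}$. We have used finitely many continuous linear operators independent of $\lambda$, and finitely many multiplications by $V_1$ and $V_2$. So $U$ is holomorphic in $\lambda$ and has polynomial growth in $C^{n+3}$. We take $U_0=\lambda^{-k}U$ with $k$ large.\fine

\end{document}
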